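# Learning Hidden Markov Trees and Rational Tree Distributions Without Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the spectral inference of tree distributions depend on the smallest singular value of an observation matrix. For hidden Markov chains, some assumption of this kind is believed to be necessary. We show that branching removes the need for it. Hidden Markov trees, with random shape and possibly infinite mean size, can be learned in $\ell_1$ distance from ordinary samples, with no condition on rank, separation or mixing. The running time is polynomial if no hidden type is rare, and quasi-polynomial in all cases. Both bounds follow from a general theorem on learning from *twins*, which are pairs of subtrees drawn independently from one conditional law. The same theorem shows that every rational tree distribution can be learned in quasi-polynomial time from examples in which one random subtree has been redrawn once.

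## 1 Introduction

A central task of probabilistic grammatical inference is to estimate a distribution $p$ over trees from independent examples. Bailly, Habrard and Denis [1] treated it for rational distributions, those computed by weighted tree automata, through a principal component analysis of the matrix $X=(p(c[t]))_{c,t}$ indexed by contexts and trees. Their error bound is pointwise, and its constant depends on the spectrum of $X$. They asked for convergence in $\ell_1$.

Bounds in $\ell_1$ are known for hidden Markov models, phylogenies and latent-variable grammars [2, 3, 4], provided that certain matrices are well conditioned. This proviso cannot simply be dropped, because small automata encode parity with noise [3, 5]. For strings, Kakade, Krishnamurthy, Mahajan and Zhang [6] proposed letting the learner choose prefixes and ask for their completions. Liu and Moitra [7] proved that such adaptive queries suffice for every low-rank distribution.

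We show that on trees, ordinary samples can already contain the missing information. The entry $(t,t')$ of the matrix $X^\top X$ used in [1] measures how often $t$ and $t'$ occur in the same context. Between independent examples, such coincidences may be exponentially rare. In a hidden Markov tree [8], however, sibling subtrees are independent draws from the same conditional law, so every internal node supplies such a pair. We call these pairs twins and obtain two results from them. Below, $L$ bounds the size of all but an $\varepsilon$ fraction of the trees, and $F$ is the alphabet.

- A hidden Markov tree with $d$ types can be learned from ordinary samples in time polynomial in $d$, $L$, $|F|$, $1/\varepsilon$ and the inverse frequency of the rarest type. Without any bound on frequencies, the time is $(dL|F|/\varepsilon)^{O(\log L)}$. The transition and emission matrices are arbitrary (Theorem 2).
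- Every rational tree distribution of rank $d$ can be learned, without queries, from examples in which one subtree is redrawn. The time is $(dL|F|/\varepsilon)^{O(s)}$, where $s\le\log_2(L+1)$ bounds the Strahler number (Theorem 3).

To our knowledge, earlier efficient algorithms for hidden Markov trees all need a nondegeneracy condition on these matrices.

Our algorithm evaluates a tree by one least-squares problem over all its nodes. If this problem often has a large residual, the residual itself yields a new feature, and twins certify that the feature is new.

Several ingredients have precedents. Correlated pairs are used to estimate Fourier weights in [9, 10], and grouped samples to identify mixtures in [11]. Growing a basis from failures goes back to Angluin [12], and we measure progress by a determinant, as in [13]. The closest method is that of Golowich, Liu and Shetty [14], who combine such a potential with a convex program along a string, using logit queries. The link between linearization and Strahler numbers comes from [15].

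Section 2 defines the models and twin sources. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 gives two examples.

## 2 Preliminaries

### 2.1 Trees and Contexts

Let $F=F_0\cup F_2$ be a finite alphabet of constants and binary symbols. The size $|t|$ of a tree is its number of nodes. A *context* $z$ is a tree with one leaf replaced by a hole $\square$, which counts in $|z|$. Filling the hole with $t$ gives $z[t]$. The nodes of a tree $T$ correspond to its decompositions $T=z[t]$. By [1, Lemma 2], a tree has at most $n$ decompositions with $|z|\le n$.

The *Strahler number* $\sigma(t)$ of a leaf is $1$. For $f(t_1,t_2)$ it is $\max(\sigma(t_1),\sigma(t_2))$, plus one if the two are equal. Every internal node therefore has a child of smaller Strahler number, and $\sigma(t)\le\log_2(|t|+1)$.

Fix $L$ and let $\mathcal T$ be the set of trees of size at most $L$. Functions on $\mathcal T$ are extended by zero. For a function $g$ on $\mathcal T$ and a scalar or vector series $r$, put $r(g)=\sum_t g(t)r(t)$. A *test* is a function $\mathcal T\to[-1,1]$. For $f\in F_2$, the function $f(g,g')$ on $\mathcal T$ has value $g(t_1)g'(t_2)$ at $f(t_1,t_2)$ and vanishes on trees with another root symbol.

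### 2.2 Rational Distributions and Hidden Markov Trees

A distribution $p$ on finite trees is *rational of rank $d$* if the matrix $(p(z[t]))_{z,t}$ has rank $d$.

**Definition 1.** *A* hidden Markov tree *with $d$ types has an initial law, a $d\times d$ stochastic matrix $P$, and laws $O_1,\dots,O_d$ on $F$. The type of the root follows the initial law. A node of type $k$ draws its symbol from $O_k$. If the symbol is binary, the node has two children, whose types are drawn independently from $P(k,\cdot)$. The tree is assumed almost surely finite. It is observed without the types.*

### 2.3 Twin Sources

For a function $\omega$ on contexts and a function $g$ on $\mathcal T$, let $(\omega\cdot g)(T)=\sum_{z[t]=T}\omega(z)g(t)$ for $T\in\mathcal T$.

**Definition 2.** *A* twin source *for $p$ with parameters $(D,K)$ is a random experiment that returns either nothing or a pair of trees of $\mathcal T$ of equal size, with the following properties.*

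1. *The matrix $C(t,t')$ of output probabilities is symmetric positive semidefinite, of rank at most $D$. Write $\|g\|_C^2=g^\top Cg$.*
2. *If $g$ is supported on trees of one size, and $\omega$ is supported on contexts of one size with $|\omega|\le1$, then $|p(g)|\le K\|g\|_C$ and $\|\omega\cdot g\|_C\le K\|g\|_C$.*

*Its* product constant *$\kappa$ is the least number such that $\|f(g,g')\|_C\le\kappa\|g\|_C\|g'\|_C$ for all $f,g,g'$.*

Nothing is assumed about the nonzero eigenvalues of $C$. Twin sources are constructed in Section 4.3.

From now on, $Q$ is an upper bound on $L$, $|F|$, $D$, $K$ and $1/\varepsilon$, and exceeds a sufficiently large absolute constant. We write $X\lesssim Y$ if $X\le Q^cY$ for an absolute constant $c$. Unmarked norms are Euclidean or operator norms.

**Lemma 1.** *There is a Euclidean space $V$ of dimension at most $D$, with vectors $\beta(t)$ that vanish outside $\mathcal T$, a vector $\tau$, linear maps $A_z$ and bilinear maps $f$, such that*

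$$\|\beta(g)\|=\|g\|_C,\quad p(g)=\langle\tau,\beta(g)\rangle,\quad \beta(z[t])=A_z\beta(t),\quad \beta(f(g,g'))=f(\beta(g),\beta(g')).$$

*Every test satisfies $\|\beta(g)\|\le1$. Let $\|v\|_*$ be the largest norm of the maps $f(v,\cdot)$ and $f(\cdot,v)$ for $f\in F_2$. Then*

$$\|\tau\|\lesssim1,\qquad \sum_z\|A_z\|\lesssim1,\qquad \sum_t\|\beta(t)\|_*\lesssim1,\qquad \|v\|_*\le\kappa\|v\|.$$

*Proof.* Write $C$ as the Gram matrix of vectors $\beta(t)$ spanning $V$. Then $V$ is the orthogonal sum of the spaces $V_n$ spanned by the trees of size $n$. The entries of $C$ are nonnegative with sum at most $1$, which gives the bound for tests.

Property 2 shows that $\tau$ and $A_z$ are well defined on each $V_n$, and that $\|\tau\|\le K\sqrt L$. For unit vectors $v\in V_n$ and $v'\in V$, take $\omega(z)=\operatorname{sign}\langle v',A_zv\rangle$ on the contexts of each size in turn. This gives $\sum_z|\langle v',A_zv\rangle|\le KL$. Summing over an orthonormal basis adapted to the $V_n$ yields $\sum_z\|A_z\|\le KLD^2$.

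Finally,

$$\beta(f(g,g'))=\sum_u g'(u)A_{f(\square,u)}\beta(g)=\sum_u g(u)A_{f(u,\square)}\beta(g').$$

So the bilinear maps are well defined, and $\sum_t\|\beta(t)\|_*\le\sum_z\|A_z\|$. The last inequality restates the definition of $\kappa$. □

### 2.4 Measures on Subtrees

For $t\in\mathcal T$, let $\mu(t)=\sum_{z:\,z[t]\in\mathcal T}p(z[t])$. This measure has mass at most $L$. Moreover $\mu(t)=\langle o,\beta(t)\rangle$, where $o=\sum_zA_z^\top\tau$ satisfies $\|o\|\lesssim1$. Define $\lambda$ on $\mathcal T$, and $\bar\lambda$ on contexts, by

$$\lambda(a)=1\ \ (a\in F_0),\qquad \lambda(f(t_1,t_2))=\mu(t_1)\mu(t_2),\qquad \bar\lambda(z)=\sum_t\lambda(z[t]).$$

To sample the subprobability measure $\mu/L$, draw $T\sim p$ and a uniform $i\le L$, and return the subtree at the $i$-th node if $i\le|T|\le L$. Combining such draws, we can also sample $\lambda/(|F|L^2)$ and $\bar\lambda/(|F|L^3)$.

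**Lemma 2.** *(a) Every $E\subseteq\mathcal T$ satisfies $\mu(E)\lesssim\lambda(E)^{1/2}$.*

*(b) If $\mu(E_z)\le x$ for every context $z$, then $\sum_z\sum_{t\in E_z}\mu(z[t])\lesssim x^{1/2}$.*

*Proof.* Let $M$ be a nonnegative matrix of rank at most $D$, with row sums at most $a_i$ and column sums at most $b_j$. Discard its zero rows and columns. By Cauchy–Schwarz, the matrix $(M_{ij}/\sqrt{a_ib_j})$ has norm at most $1$, hence squared Frobenius norm at most $D$. A second use of Cauchy–Schwarz gives, for any set $J$ of entries,

$$\Big(\sum_JM_{ij}\Big)^2\le D\sum_Ja_ib_j.$$

For (a), apply this to each matrix $(\mu(f(t_1,t_2)))$, with bounds $\mu(t_1)$ and $\mu(t_2)$. If $E$ contains a leaf, then $\lambda(E)\ge1$ and the claim is trivial. For (b), apply it to $(\mu(z[t]))$, whose total mass is at most $L^2$ and whose column sums are at most $L\mu(t)$. □

## 3 Principle of the Algorithm

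The algorithm takes an integer $1\le s\le\log_2(L+1)$ and ignores trees of larger Strahler number. It has two modes:

- $\ell=s$, which is always allowed;
- $\ell=1$, which is allowed if $Q\ge\kappa$.

Its parameters are

$$\gamma=Q^{-c_1},\qquad \Gamma=Q^{c_2},\qquad \eta=\Gamma^{-6\ell-2},\qquad \xi_k=\eta\,\Gamma^{3\min(k,\ell)}.$$

The absolute constants $c_1$ and $c_2$ are chosen large, in this order. The exponents hidden in $\lesssim$ never depend on them. Note that $\xi_k\ge\eta\Gamma^3$ for $k\ge1$, and $\Gamma\xi_s=\Gamma^{-3\ell-1}$.

### 3.1 Estimating the Target Space

The algorithm keeps a list $\Phi$ of tests, called *features*. Let $\Psi$ be the list made of $\Phi$, the indicators of the constants, and all tests $f(\varphi,\varphi')$ with $\varphi,\varphi'\in\Phi$. Let $B:\mathbb R^\Psi\to V$ send the basis vector of $\psi$ to $\beta(\psi)$.

We regard $\mathbb R^\Phi$ as a subspace of $\mathbb R^\Psi$. For $\alpha,\alpha'\in\mathbb R^\Phi$, let $f(\alpha,\alpha')$ be the vector $\alpha\otimes\alpha'$, placed in the coordinates of $\Psi$ that belong to $f$. Its norm is $\|\alpha\|\|\alpha'\|$, and $Bf(\alpha,\alpha')=f(B\alpha,B\alpha')$.

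The entries of $G=B^\top B$ are the expectations of $\psi(t)\psi'(t')$ under the twin source, an empty output counting as zero. We compute a symmetric estimate of $G$ within $\eta^2/2$, set its negative eigenvalues to zero, and take the square root $\hat B$. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ [16, Theorem X.1.1]. Therefore

$$\big|\,\|\hat By\|-\|By\|\,\big|\le\eta\|y\|\qquad\text{for all }y\in\mathbb R^\Psi. \tag{1}$$

From ordinary samples, we also compute vectors $\hat\mu$ and $\hat p$ within distance $\eta$ of $(\mu(\varphi))_{\varphi\in\Phi}$ and $(p(\varphi))_{\varphi\in\Phi}$.

The *novelty* $N(g)$ of a test is defined by

$$N(g)^2=\min_{\alpha\in\mathbb R^\Phi}\ \eta^{-2}\|\beta(g)-B\alpha\|^2+\|\alpha\|^2.$$

The minimizer is $\Pi\beta(g)$ for a linear map $\Pi:V\to\mathbb R^\Phi$, which is used only in the analysis. Thus

$$\|\Pi\beta(g)\|\le N(g),\qquad \|\beta(g)-B\Pi\beta(g)\|\le\eta N(g). \tag{2}$$

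The *empirical novelty* $\hat N(g)$ is the same minimum, computed with an estimate satisfying (1) for the list $\Phi\cup\{g\}$. By (1), $\hat N\le2N+1$ and $N\le2\hat N+1$.

**Lemma 3.** *If each feature has $\hat N\ge3$ when it is added, then $|\Phi|<Q^2$.*

*Proof.* Let $H=I+\eta^{-2}\sum_{\varphi\in\Phi}\beta(\varphi)\beta(\varphi)^\top$. Solving the minimization gives $N(g)^2=\eta^{-2}\beta(g)^\top H^{-1}\beta(g)$. Adding $g$ therefore multiplies $\det H$ by $1+N(g)^2\ge2$. After $m$ additions, $2^m\le(1+m/\eta^2)^D$. Since $\log(1/\eta)=O(c_2\log^2Q)$, this fails at $m=Q^2$ for large $Q$. □

In particular $|\Psi|\lesssim1$, and Lemma 1 gives $\|B\alpha\|_*\lesssim\|\alpha\|$ for $\alpha\in\mathbb R^\Phi$.

### 3.2 Evaluating a Tree

Applying estimated operators node by node can amplify errors at every level. We instead solve for the vectors of all nodes together.

The definitions are by induction on size. A tree $t\in\mathcal T$ is a *candidate* if $\sigma(t)\le s$ and all its proper subtrees are accepted. Every accepted tree has a vector $\underline t\in\mathbb R^\Phi$ and a mass

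$$\nu(t)=|\langle\hat\mu,\underline t\rangle|+\eta(|F|+1)^{-L}.$$

The *weight* of a candidate is $w(a)=1$ for a leaf, and $w(f(t_1,t_2))=\nu(t_1)\nu(t_2)$ otherwise.

For a candidate $t=f(t_1,t_2)$, we linearize $f$ at the vectors of its children:

$$I_t(\alpha',\alpha'')=f(\alpha',\underline{t_2})+f(\underline{t_1},\alpha'')-f(\underline{t_1},\underline{t_2}).$$

For a leaf $a$, the arguments are absent and $I_a$ is the basis vector of the indicator of $a$. Put

$$R_t(\alpha,\alpha',\alpha'')=\Big(\frac{\hat B(\alpha-I_t(\alpha',\alpha''))}{\xi_{\sigma(t)}},\ \frac{\alpha}{\Gamma}\Big).$$

Let $T$ be a candidate. Write $t_v$ for its subtree at a node $v$, and $v1,v2$ for the children of $v$. An *assignment* gives each node a vector $\alpha_v\in\mathbb R^\Phi$. Its *residual* is the concatenation of the blocks

$$R_{t_v}(\alpha_v,\alpha_{v1},\alpha_{v2})/w(t_v).$$

The assignment is *valid* if its residual has norm at most $1$. A valid assignment satisfies $\|\alpha_v\|\le\Gamma w(t_v)$, and its restriction to any subtree is valid.

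The residual is an injective affine function of the assignment, so least squares finds the unique assignment with smallest residual. If it is valid, $T$ is *accepted* and $\underline T$ is its root vector. Otherwise $T$ is *rejected*.

The hypothesis is $q(T)=|\langle\hat p,\underline T\rangle|$ on accepted trees, and zero elsewhere. Evaluation uses only the arrays $\hat B,\hat\mu,\hat p$. It never calls a feature.

### 3.3 Building Features From Residuals

Let $h_z(t)=w(z[t])/w(t)$ if $z[t]$ is a candidate, and $h_z(t)=0$ otherwise. We store a sample that defines an empirical version $\hat\lambda$ of $\lambda$. Let $\theta_z$ be the least $\theta\ge0$ with $\hat\lambda\{h_z>\theta\}\le2\gamma$.

An empirical distribution function on $n$ points has uniform error above $x$ with probability at most $2e^{-2nx^2}$ [17]. There are at most $(|F|+2)^L$ relevant contexts. A sample of polynomial size thus ensures, for all $z$,

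$$\lambda\{h_z>\theta_z\}\le3\gamma,\qquad \lambda\{h_z\ge\theta_z\}\ge\gamma\ \text{ if }\theta_z>0. \tag{3}$$

A candidate $T$ is *regular* if $h_z(t)\le\theta_z$ for every decomposition $T=z[t]$. Let $\mathcal R$ be the set of regular rejected candidates.

For $T\in\mathcal R$, scale the smallest residual to unit norm, and let $\rho_z(T)$ be its block at the node with context $z$. For each $k\le s$ and each coordinate $i$ of a block, define

$$g_{z,k,i}(t)=\frac{h_z(t)}{\theta_z}\,\rho_z(z[t])_i\quad\text{if }z[t]\in\mathcal R\text{ and }\sigma(t)=k,$$

and $g_{z,k,i}(t)=0$ otherwise. Regularity makes this a test.

For a test $g$ and a context $b$, let $g^b(t)=g(b[t])$. For a context $z$ and a tree $u$, let $\mathcal G(z,u)$ consist of the tests $g_{z,k,i}$ and $g_{z,k,i}^b$, where $b=f(\square,u)$ or $b=f(u,\square)$ with $f\in F_2$.

> **Data:** Samples from $p$, a twin source, and $L,s,\ell,Q$.
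> **Result:** A nonnegative series $q$.
>
> 1. Set $\Phi=\emptyset$.
> 2. Compute $\hat B,\hat\mu,\hat p$ from fresh data, then draw the sample defining $\hat\lambda$.
> 3. Draw enough pairs $(z,u)$ to hit, with high probability, any fixed set of $\bar\lambda\otimes\lambda$-mass above $\eta$.
> 4. For each pair, compute $\hat N(g)$ for all $g\in\mathcal G(z,u)$, using fresh twins.
> 5. If some test has $\hat N(g)\ge3$, add one such test to $\Phi$ and go to step 2. Otherwise return $q$.

**Algorithm 1:** Learning a tree distribution from twins.

## 4 Consistency

In Lemmas 4 to 6, we fix a round in which the estimates have their stated accuracy and (3) holds. We show that $q$ is accurate on accepted trees, and then that few trees are rejected when the algorithm stops.

### 4.1 Accuracy on Accepted Trees

For an accepted tree, put $\Delta(t)=\beta(t)-B\underline t$. For a candidate $t=f(t_1,t_2)$ and any $\alpha',\alpha''$, bilinearity gives

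$$\beta(t)-BI_t(\alpha',\alpha'')=f(\beta(t_1)-B\alpha',B\underline{t_2})+f(B\underline{t_1},\beta(t_2)-B\alpha'')+f(\Delta(t_1),\Delta(t_2)). \tag{4}$$

For a leaf, the left side is zero.

Let $e(t)$ and $e_*(t)$ be the suprema of $\|\beta(t)-B\alpha_{\rm root}\|$ and $\|\beta(t)-B\alpha_{\rm root}\|_*$ over all valid assignments on an accepted tree $t$. For candidates, put $S(a)=0$ and

$$S(f(t_1,t_2))=\min\big(e(t_1)e_*(t_2),\ e_*(t_1)e(t_2)\big).$$

This quantity bounds the norm of the last term of (4).

**Lemma 4.** *For every $k\le s$:*

*(a) The sum of $e(t)$ over accepted trees with $\sigma(t)\le k$ is at most $\Gamma\xi_k$.*

*(b) The sum of $S(t)$ over candidates with $\sigma(t)\le k$ is $\lesssim\xi_k/\Gamma$.*

*(c) Over accepted trees, $\sum|\nu-\mu|+\sum|q-p|\lesssim\Gamma\xi_s$.*

*(d) Over candidates, $\sum w\lesssim1$ and $\sum|w-\lambda|\lesssim\Gamma\xi_s$.*

*Proof.* Restrict all sums to trees of size at most $n$, and use induction on $n$. The induction hypothesis is that (a) and $\sum\nu\le L+1$ hold for sizes below $n$. It contains no hidden constant, so constants do not accumulate. It immediately gives $\sum w\le|F|(L+1)^2$ up to size $n$.

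For sizes below $n$, Lemma 1 gives both $\sum e_*\lesssim\Gamma$ and $\sum e_*\le\kappa\Gamma\xi_s$. Claim (b) is trivial for $k=1$. For $k\ge2$, an internal node with $\sigma\le k$ has a child with $\sigma\le k-1$. The sum in (b) is therefore

$$\lesssim\min(\Gamma,\kappa\Gamma\xi_s)\,\Gamma\xi_{k-1}.$$

In the mode $\ell=s$, this is at most $\Gamma^2\xi_{k-1}=\xi_k/\Gamma$. In the mode $\ell=1$, every $\xi_k$ equals $\Gamma^{-5}$, and it is at most $\kappa\Gamma^{-3}\xi_k\le\xi_k/\Gamma$. This proves (b).

Now take a valid assignment on a tree $T$ with $\sigma(T)\le k$. Put

$$x_v=\beta(t_v)-B\alpha_v,\qquad \zeta_v=B\big(\alpha_v-I_{t_v}(\alpha_{v1},\alpha_{v2})\big).$$

If $t_v=t=f(t_1,t_2)$, validity and (1) give

$$\|\zeta_v\|\le\xi_kw(t)+\eta\big(\Gamma w(t)+3\Gamma^2w(t_1)w(t_2)\big)\le3\xi_k\big(w(t)+w(t_1)w(t_2)\big).$$

The final bound also holds for a leaf, with the product omitted. By (4),

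$$x_v=f(x_{v1},\beta(t_2))+f(\beta(t_1),x_{v2})+y_v,$$

$$y_v=f(\Delta(t_1),\Delta(t_2))-f(x_{v1},\Delta(t_2))-f(\Delta(t_1),x_{v2})-\zeta_v.$$

At a leaf, $x_v=y_v=-\zeta_v$. In both cases $\|y_v\|\le Y(t_v)$, where

$$Y(t)=3S(t)+3\xi_k\big(w(t)+w(t_1)w(t_2)\big).$$

Unrolling the recursion gives $x_{\rm root}=\sum_vA_{z_v}y_v$, where $z_v$ is the context of $v$. Only the true operators propagate errors. Hence $e(T)\le\sum_{z[t]=T}\|A_z\|Y(t)$, and

$$\sum_{\sigma(T)\le k}e(T)\le\sum_z\|A_z\|\sum_{\sigma(t)\le k}Y(t)\lesssim\xi_k.$$

This proves (a) for large $c_2$.

For an accepted tree,

$$|\nu(t)-\mu(t)|\le\|o\|e(t)+\eta\Gamma w(t)+\eta(|F|+1)^{-L}.$$

The same bound with $\tau$ in place of $o$ holds for $|q(t)-p(t)|$. Since $|\mathcal T|\le(|F|+1)^L$, claim (c) follows. As $\Gamma\xi_s\le\Gamma^{-4}$, we recover $\sum\nu\le L+1$, which closes the induction. Finally, (d) follows from (c) and the product forms of $w$ and $\lambda$. □

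### 4.2 Bounds for the Estimation Error

We compare the least-squares solution with the assignment $\alpha_v=\Pi\beta(t_v)$. Its blocks, before division by the weights, are

$$r(t)=R_t\big(\Pi\beta(t),\Pi\beta(t_1),\Pi\beta(t_2)\big).$$

These blocks may be large. However, they nearly cancel when summed against tests of small novelty.

**Lemma 5.** *Let $g$ be a test supported on candidates of Strahler number $k$. Then*

$$\Big\|\sum_tg(t)r(t)\Big\|\lesssim\frac M\Gamma,\qquad M=1+N(g)+\sum_bw(u)N(g^b),$$

*where $b$ ranges over the contexts $f(\square,u)$ and $f(u,\square)$ with $u$ accepted.*

*Proof.* The second component of the sum is $\Pi\beta(g)/\Gamma$, which is bounded by (2). The first is $\hat By/\xi_k$, where

$$y=\sum_tg(t)\big(\Pi\beta(t)-I_t(\Pi\beta(t_1),\Pi\beta(t_2))\big).$$

Grouping trees by their root symbol and right child gives

$$\sum_{t=f(t_1,t_2)}g(t)\,f(\Pi\beta(t_1),\underline{t_2})=\sum_{f,u}f\big(\Pi\beta(g^{f(\square,u)}),\underline u\big),$$

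and symmetrically on the other side. Together with (2) and $\|\underline u\|\le\Gamma w(u)$, this yields $\|y\|\lesssim\Gamma^2M$.

To bound $By$, add and subtract $\beta(g)$, apply (4), and group in the same way:

$$\|By\|\le\eta N(g)+\sum_b\eta N(g^b)\|B\underline u\|_*+\sum_{\sigma(t)=k}S(t)\lesssim\eta\Gamma M+\xi_k/\Gamma.$$

By (1) and $\xi_k\ge\eta\Gamma^3$, we obtain $\|\hat By\|\lesssim\xi_kM/\Gamma$. □

Let $N(z,u)$ be the largest novelty of a test in $\mathcal G(z,u)$. Call the pair $(z,u)$ *informative* if $N(z,u)>7$.

**Lemma 6.** *If the informative pairs have $\bar\lambda\otimes\lambda$-mass at most $\eta$, then the rejected candidates have $\mu$-mass $\lesssim\gamma^{1/4}+(\gamma\Gamma)^{-1/2}$.*

*Proof.* By (3) and Lemma 2(a), $\mu\{h_z>\theta_z\}\lesssim\gamma^{1/2}$ for every $z$. By Lemma 2(b), the irregular candidates have $\mu$-mass $\lesssim\gamma^{1/4}$. It remains to treat $\mathcal R$.

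Let $T\in\mathcal R$. The residuals of its assignments form an affine subspace at distance more than $1$ from the origin. The unit vector pointing to the nearest point of this subspace has inner product more than $1$ with all its points. In particular,

$$1<\sum_{z[t]=T}\frac{\langle\rho_z(T),r(t)\rangle}{w(t)}.$$

Multiply by $w(T)$ and sum over $\mathcal R$:

$$w(\mathcal R)\le\sum_z\theta_z\sum_{k,i}\sum_tg_{z,k,i}(t)\,r(t)_i. \tag{5}$$

Extend $w$ by zero outside the candidates, and put $\bar w(z)=\sum_tw(z[t])$. If $\theta_z>0$, the set $\{h_z\ge\theta_z\}$ consists of candidates. Its $w$-mass is at least $\gamma/2$, by (3) and Lemma 4(d). Therefore $\theta_z\le2\bar w(z)/\gamma$.

Apply Lemma 5 to each innermost sum of (5). Since leaves have weight $1$, the terms $1+N(g)$ can be absorbed in the sum over $u$. We get

$$w(\mathcal R)\lesssim\frac1{\gamma\Gamma}\sum_{z,u}\bar w(z)w(u)\big(1+N(z,u)\big). \tag{6}$$

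The pairs that are not informative contribute $\lesssim1$ to this sum. By the hypothesis and Lemma 4(d), the informative pairs have $\bar w\otimes w$-mass $\lesssim\Gamma\xi_s=\Gamma^{-3\ell-1}$.

We claim that $N(z,u)\lesssim\Gamma^{3\ell+1}$ for every pair. If $a$ is a leaf, the pair $(\square,a)$ has $\bar\lambda\otimes\lambda$-mass at least $1$ and is not informative. So the tests $g_{\square,k,i}$ have novelty at most $7$. Every other test $g$ in any $\mathcal G(z,u)$ is supported on accepted trees. Taking $\alpha=\sum_tg(t)\underline t$ in the definition of novelty gives

$$N(g)\le\frac1\eta\sum_te(t)+\Gamma\sum_tw(t)\lesssim\Gamma^{3\ell+1},$$

as claimed.

The sum in (6) is thus $\lesssim1$. Lemma 4(d) then gives $\lambda(\mathcal R)\lesssim1/(\gamma\Gamma)$, and Lemma 2(a) concludes. □

As is usual for spectral methods, we count arithmetic operations on real numbers and give an eigendecomposition polynomial cost. Only $O(L)$ nodes of any example are read.

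**Theorem 1.** *Suppose that we can sample from $p$ and from a twin source for $p$. With probability at least $1-\delta$, Algorithm 1 returns a nonnegative series $q$ such that*

$$\|q-p\|_1\le\varepsilon+p\{t:\ |t|>L\text{ or }\sigma(t)>s\}.$$

*Its running time and number of samples are $Q^{O(\ell)}(\log(2/\delta))^{O(1)}$. One may always take $\ell=s$, and one may take $\ell=1$ if $Q\ge\kappa$. Each value $q(t)$ is computed in time $Q^{O(1)}$.*

*Proof.* Stop the algorithm after $Q^2$ rounds, and allow each round failure probability $\delta/Q^2$. Every estimate is a bounded expectation, required to accuracy $Q^{-O(\ell)}$. Step 3 needs $Q^{O(1)}\eta^{-1}\log(Q/\delta)$ draws. Hoeffding's inequality and a union bound show that the stated number of samples suffices for all steps to succeed. In that event, Lemma 3 shows that the algorithm returns within $Q^2$ rounds.

Each feature is stored with the arrays and the sample of the round that created it. Its value is obtained from polynomially many tree evaluations with those arrays, including those needed to check regularity. Tree evaluations call no feature, so there is no recursion between rounds. This gives the running time.

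An informative pair contains a test with $\hat N>3$. In the last round no such pair was drawn, so the hypothesis of Lemma 6 holds.

Let $T\in\mathcal T$ have $\sigma(T)\le s$ and not be accepted. A minimal subtree of $T$ that is not accepted is a rejected candidate. The $p$-mass of all such $T$ is therefore at most the $\mu$-mass of the rejected candidates. By Lemmas 4(c) and 6, the error on trees with $|t|\le L$ and $\sigma(t)\le s$ is

$$\lesssim\Gamma^{-4}+\gamma^{1/4}+(\gamma\Gamma)^{-1/2}.$$

Choosing $c_1$ and then $c_2$ large makes it at most $\varepsilon$. □

### 4.3 Hidden Markov Trees and the General Rational Case

We now construct twin sources. Both constructions use the following criterion.

**Lemma 7.** *Suppose that, for trees of each size $n\le L$,*

$$C(t,t')=\sum_h\pi_n(h)\,p_h(t)\,p_h(t'),$$

*where $\pi_n\ge0$ and the $p_h$ are distributions on finite trees spanning a space of dimension at most $d'$. Suppose that one of them is $p$, with weight at least $1/(2L)$ for every $n$. Suppose also that there are numbers $M(h,z,k)\ge0$, for $z\ne\square$, such that*

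$$p_h(z[t])=\sum_kM(h,z,k)\,p_k(t),$$

$$\sum_h\ \sum_{|z|=n-n'+1}\pi_n(h)M(h,z,k)\le6L\,\pi_{n'}(k)\qquad(n'<n\le L). \tag{7}$$

*Then $C$ defines a twin source with $D=d'L$ and $K=3L$.*

*Proof.* Property 1 is clear, and $p(g)^2\le2L\|g\|_C^2$ for $g$ supported on one size. Let $g$ be supported on size $n'$ and $\omega$ on size $n-n'+1$. The cases $n=n'$ and $n>L$ are trivial. Otherwise, summing over contexts of that size,

$$\sum_{z,k}M(h,z,k)=\sum_{z,t}p_h(z[t])\le L,$$

by the counting bound of Section 2.1. Cauchy–Schwarz and (7) give

$$\|\omega\cdot g\|_C^2=\sum_h\pi_n(h)\Big(\sum_{z,k}\omega(z)M(h,z,k)p_k(g)\Big)^2\le L\sum_{h,z,k}\pi_n(h)M(h,z,k)p_k(g)^2\le6L^2\|g\|_C^2.\qquad\square$$

Call a type *active* if it occurs at an internal node with positive probability. Its *frequency* is the probability that the tree has size at most $L$ and has an internal node of that type. In the next two statements we omit the factor $(\log(2/\delta))^{O(1)}$.

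**Theorem 2.** *Let $p$ be the law of a hidden Markov tree with at most $d$ types, and let $p\{|t|>L\}\le\varepsilon$. From independent samples of $p$ alone, one can compute, with probability at least $1-\delta$, a nonnegative series $q$ with $\|q-p\|_1\le2\varepsilon$. The running time is*

1. *$\big(dL|F|/(\varepsilon\pi)\big)^{O(1)}$, given a lower bound $\pi>0$ on the frequencies of the active types;*
2. *$(dL|F|/\varepsilon)^{O(\log L)}$, with no further assumption.*

*Proof.* With probability $1/2$, output two independent samples of $p$. Otherwise, draw one tree and a uniform $i\le2L$. If the $i$-th node in preorder exists and is internal, with subtrees $t,t'$, and if $i+|t|\le2L$, output $(t,t')$. In both cases discard the pair unless $|t|=|t'|\le L$.

Let $p_0=p$. For an active type $k$, let $p_k$ be the law of a subtree whose parent has type $k$. Given that node $i$ is internal of type $k$, its two subtrees are independent with law $p_k$. So $C$ has the form required by Lemma 7, with

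$$\pi_n(0)=\frac12,\qquad \pi_n(k)=\frac1{4L}\sum_{i\le2L-n}\Pr[\text{node }i\text{ is internal of type }k].$$

Let $M(h,z,k)$ be the probability that a tree drawn from $p_h$ has the form $z[\cdot]$ and that the parent of the hole has type $k$. Put $M(h,z,0)=0$. Given the type of its parent, a subtree is independent of its context. This proves the first identity of Lemma 7.

We check (7). The terms with $h\ne0$ add up to $1/(4L)$ times the expected number of pairs $(i,v)$ such that:

- node $i\le2L-n$ is internal;
- $v$ lies in its left subtree and has a context of size $n-n'+1$ within that subtree;
- the parent of $v$ has type $k$.

This parent has preorder index at most $i+n-n'\le2L-n'$. It arises from at most two nodes $v$, and each $v$ determines $i$. These terms therefore add up to at most $2\pi_{n'}(k)$. For $h=0$, the parent has index at most $n-n'$ and is counted at most twice, which contributes at most $4L\pi_{n'}(k)$. So (7) holds.

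Theorem 1 with $\ell=s=\lfloor\log_2(L+1)\rfloor$ now proves the second bound.

For the first, we bound the product constant. Let $P(0,\cdot)$ be the initial law. Take $g,g'$ each supported on one size, with the two sizes adding up to less than $L$; otherwise $f(g,g')=0$. Then

$$p_h(f(g,g'))=\sum_{k\text{ active}}P(h,k)\,O_k(f)\,p_k(g)\,p_k(g').$$

Every active type has $\pi_n(k)\ge\pi/(4L)$, so $|p_k(g)|\le(4L/\pi)^{1/2}\|g\|_C$. Since $\sum_h\pi_n(h)\le1$, we get

$$\|f(g,g')\|_C\le\frac{4L}\pi\|g\|_C\|g'\|_C.$$

Splitting general functions by size gives $\kappa\le4L^2/\pi$. Apply Theorem 1 with the same $s$, with $Q\ge4L^2/\pi$, and with $\ell=1$. □

No moment of the size is assumed finite, so critical branching processes are covered. When the mean size is finite, one may take $L$ to be this mean divided by $\varepsilon$, rounded up.

For a general rational distribution, siblings need not be twins. We then use *revisions*. A revision is a triple $(c,t,t')$ obtained as follows: draw $T\sim p$, cut it at a uniform node as $T=c[t]$, and draw $t'$ from

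$$p_c(\cdot)=p(c[\cdot])/Z(c),\qquad Z(c)=\sum_up(c[u]).$$

The learner has no control over $c$.

**Theorem 3.** *Let $p$ be a rational distribution of rank at most $d$, with $p\{|t|>L\text{ or }\sigma(t)>s\}\le\varepsilon$. From independent revisions, one can compute, with probability at least $1-\delta$, a nonnegative series $q$ with $\|q-p\|_1\le2\varepsilon$, in time $(dL|F|/\varepsilon)^{O(s)}$.*

*Proof.* The trees $c[t]$ are ordinary samples of $p$. If $|c[t]|\le L$ and $|t|=|t'|$, output $(t,t')$ with probability $|c[t]|/L$. Then $C$ has the form required by Lemma 7, indexed by the contexts with $Z(c)>0$. Here $\pi_n(c)=Z(c)/L$ if $|c|+n-1\le L$, and $\pi_n(c)=0$ otherwise. The $p_c$ span a space of dimension at most $d$, and $p_\square=p$.

Put $M(c,z,c[z])=Z(c[z])/Z(c)$, with all other entries zero. A context $k$ has at most one decomposition $c[z]$ with $|z|=n-n'+1$. For that decomposition, $\pi_n(c)M(c,z,k)=\pi_{n'}(k)$. So (7) holds, and Theorem 1 applies with $\ell=s$. □

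This bound is always quasi-polynomial. By induction on depth, the curryfication [1] of an unranked tree of depth $H$ has Strahler number at most $H+1$. Given revisions of this encoding, the bound is therefore polynomial for documents of bounded depth and arbitrary width.

## 5 Illustration

Our first example shows that Theorem 2 covers models that no marginal of bounded order can identify. Write $U\otimes U$ for the law of $f(t,t')$ when $t,t'$ are independent with law $U$. If $U$ is a mixture of the laws generated by existing types, then $U\otimes U$ is generated by one new type.

Let $U_0$ and $W_0$ be point masses on two different constants, and put

$$U_j'=\frac{U_j\otimes U_j+W_j\otimes W_j}2,\qquad W_j'=\frac{U_j+W_j}2\otimes\frac{U_j+W_j}2.$$

Let $U_{j+1}$ be the law of a complete tree of height $8$ placed above $256$ independent draws from $U_j'$. Define $W_{j+1}$ in the same way from $W_j'$. We have

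$$U_j'-W_j'=\tfrac14(U_j-W_j)\otimes(U_j-W_j).$$

By induction, $U_j$ and $W_j$ have the same marginal on every set of fewer than $2^j$ leaves. If their total variation distance is at least $1/2$, that of $U_j'$ and $W_j'$ is at least $1/8$. By Hoeffding's inequality, that of $U_{j+1}$ and $W_{j+1}$ is then at least $1-2e^{-2}>1/2$.

We obtain two hidden Markov trees with $n=2^{9j}$ leaves and $O(\log n)$ types. They are far apart, yet they agree on all marginals of order below $n^{1/9}$. Each active type occurs on the leftmost branch with probability at least $1/4$, so Theorem 2 learns both in polynomial time.

The second example shows that the symmetry between siblings matters. Suppose that left and right children may use different transition matrices. Making every right child a leaf embeds a hidden Markov chain along the left branch. Let its type record the position, the current uniform bit, and the running parity of a secret set of bits. Let the last node emit this parity with noise, as in [3, 5]. Every active type has frequency at least $1/4$, and an accurate series $q$ predicts the parity on most inputs. Extending Theorem 2(1) to two transition matrices would therefore solve parity with noise in polynomial time.

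## 6 Conclusion and Discussion

Twins can replace the spectral assumptions of probabilistic grammatical inference on trees. In hidden Markov trees they occur in ordinary data. These models are consequently learnable in $\ell_1$, although the corresponding problem for chains is believed to be intractable. For general rational distributions, one redrawn subtree per example is enough.

The results have limits. The exponents are large and have not been optimized. The output is an evaluator with nonnegative values and total mass close to one; we do not construct an automaton or a sampler. Finally, the polynomial bound needs either a bounded Strahler number or a polynomially bounded product constant. These conditions are used only to control the last term of (4). Whether twins give a polynomial-time algorithm without either of them remains open.
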